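\documentclass[preprint,aps]{revtex4}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sech}{\operatorname{sech}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\pf}{\noindent{\it Proof.} }
\newcommand{\epf}{\hfill$\Box$\medskip}

\begin{document}

\title{Failure of every finite-step replica-symmetry-broken solution of
highly constrained $k$-SAT and even $k$-XORSAT at positive temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We study the hierarchy of cavity solutions of random $k$-SAT, $k\ge3$,
and of random $k$-XORSAT, $k\ge4$ even. We prove that, at any fixed
positive temperature and any sufficiently large finite clause density
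$\alpha$, no finite number of steps of replica symmetry breaking gives
the true free energy. For inverse temperatures $\beta\le\beta_0$ it is
enough that $\alpha\beta^2$ exceed a constant depending on $k$ and
$\beta_0$.

The proof plays two stability conditions against each other. They give
incompatible bounds on the last Parisi parameter, neither of which
depends on the number of steps. At zero temperature we obtain a
restricted statement for $k$-SAT: finite-step solutions with integer
fields and Parisi parameters at most $\mu_*$ are all incorrect once
$\alpha\ge\alpha_0(k,\mu_*)$.
\end{abstract}

\maketitle

\section{Introduction}

The solution of a mean-field spin glass arranges its pure states on a
tree~\cite{MPV}. In some models the tree has a single level, and one
speaks of one-step replica symmetry breaking (1RSB). In others no tree of
finite depth will do, and the breaking is called full (FRSB). The cavity
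method carries this description over to sparse random constraint
satisfaction problems~\cite{MP}, where nearly all explicit calculations
stop at the first step.

Montanari, Parisi and Ricci-Tersenghi~\cite{MPR} asked when it is
legitimate to stop there. Building on Refs.~\cite{Gardner,MR}, they tested
the 1RSB solutions of $k$-XORSAT and $k$-SAT against the splitting of each
state into sub-states. They found that the ground state fails the test
above a finite clause density, about $4.39$ for 3-SAT. They concluded that
highly constrained formulae are in an FRSB phase, as the limit of infinite
density suggests~\cite{Gardner,LP}. An instability of the first step,
however, leaves open whether two steps, or ten, would be enough.

Much of the framework has since become rigorous. Each finite-step solution
bounds the free energy~\cite{FL,PT}, and the infimum over all depths was
recently shown to be exact for $k$-SAT and for even
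$k$-XORSAT~\cite{OpenAI,Pan26}. One step suffices to locate the $k$-SAT
threshold~\cite{DSS,Threshold}. Bartha, Sun and Zhang~\cite{BSZ} proved
that the 1RSB ground state energy of regular NAE-SAT, at large $k$, is
incorrect in a range of densities beyond the instability. More is known
for fully connected Ising models. They need infinitely many steps at zero
temperature~\cite{ACZ}, and the Gardner transition of the pure $p$-spin
model has been analyzed by Zhou~\cite{Zhou}. Diluted models approach fully
connected ones as $\alpha\to\infty$~\cite{Sen,Pan18}. At fixed $\alpha$
this comparison has a fixed error, while the gain from one more step tends
to zero with the depth. It therefore cannot exclude a large finite depth.

Here we exclude it. For $k$-SAT with $k\ge3$, and for $k$-XORSAT with even
$k\ge4$, every finite-step solution is incorrect when $\beta\le\beta_0$
and $D=\alpha\beta^2$ exceeds a constant depending on $k$ and $\beta_0$.
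We know of no earlier proof that these problems need infinitely many steps
at any finite density.

The argument concerns the largest Parisi parameter $m$ of a supposedly
exact solution. Stability against the splitting of states, called type II
in Ref.~\cite{MPR}, forces $m^2D\ge c\log D$. Stability against the
insertion of a level between the states and their parents forces
$m^2D\le C$. The second bound is the heart of the proof. It compares the
fourth derivatives of the site and clause terms of the free energy along
an interpolation. For $k\ge3$ these terms compete, as they must if a 1RSB
phase is to exist at all. The site term wins at large $m^2D$ because a
single spin has bounded entropy.

Testing the ends of a gap in the overlap distribution is a familiar device
for fully connected models~\cite{AC,Zhou}. We control the site term
through Fourier positivity. At a single level this kind of positivity is
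known from the theory of symmetric channels~\cite{RU,KYMP}, and a related
convexity for Gaussian fields acting on centered Ising spins appears in
Ref.~\cite{CIM}.

Section~\ref{General} states the results and sets up the variational
problem. Section~\ref{Stability} derives the two bounds on $m$.
Section~\ref{ZeroT} adapts them to zero temperature, and
Sec.~\ref{Conclusion} lists what remains open. Two estimates are deferred
to Appendices~\ref{AppClause} and~\ref{AppSlow}.

\section{The general approach}
\label{General}

\subsection{Models and results}

There are $N$ spins $\sigma_i=\pm1$ and $\lfloor\alpha N\rfloor$
independent clauses. A clause picks $k$ independent uniform sites
$i_1,\dots,i_k$ and $k$ independent uniform signs $J_1,\dots,J_k$. Its
Boltzmann weight is
\begin{equation}
1-b\prod_{l=1}^k\varphi(J_l\sigma_{i_l}),\qquad
\begin{cases}
\varphi(s)=(1+s)/2,\quad b=1-e^{-\beta}& (k\text{-SAT}),\\
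\varphi(s)=s,\quad b=\tanh(\beta/2)& (k\text{-XORSAT}).
\end{cases}
\label{weight}
\end{equation}
In both cases a violation multiplies the weight by $e^{-\beta}$, and the
weight lies in $[e^{-\beta},e^{\beta}]$. We always assume $k\ge3$, with
$k$ even for XORSAT. Let $Z_N$ be the partition function and
$F=\limsup_N N^{-1}\E\log Z_N$.

Fix Parisi parameters $0=m_0<m_1<\dots<m_r<m_{r+1}=1$. A
\emph{hierarchical variable} is a measurable function of independent
uniform variables $\omega_0,\dots,\omega_r$, one for each level. When
several independent copies are present, $\E_j$ averages over all their
level-$j$ variables. Random signs and Poisson numbers belong to level $0$.
For $X>0$ put
\begin{equation}
X_r=X,\qquad X_{j-1}=\big(\E_jX_j^{m_j}\big)^{1/m_j},\qquad
\cL(X)=\E\log X_0 .
\label{nested}
\end{equation}

An \emph{$r$-step trial} consists of the parameters and a hierarchical
variable $v\in[-1,1]$, the cavity magnetization. Let $z=\varphi(Jv)$ with
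$J$ a uniform sign, and let $x=z_1\cdots z_{k-1}$ be a product of
independent copies. We call $x$ the \emph{message}. A spin receives a
number $\nu$ of independent messages, Poisson with mean $k\alpha$:
\begin{equation}
\psi_a(\sigma)=1-b\,\varphi(J_a\sigma)\,x_a,\qquad
X=\sum_{\sigma=\pm1}\prod_{a=1}^{\nu}\psi_a(\sigma),\qquad W(x)=\cL(X).
\label{site}
\end{equation}
The M\'ezard--Parisi functional is
\begin{equation}
\Phi(v)=W(x)-(k-1)\alpha\,\cL(1-b\,z_1\cdots z_k),
\end{equation}
and $\Phi_r$ is its infimum over all $r$-step trials.

\begin{theorem}
\label{main}
Consider $k$-SAT with $k\ge3$, or $k$-XORSAT with $k\ge4$ even. For every
$\beta_0<\infty$ there is $D_0=D_0(k,\beta_0)$ such that, if
$0<\beta\le\beta_0$ and $\alpha\beta^2\ge D_0$, then
\[
\Phi_r>F\qquad\text{for every finite } r .
\]
\end{theorem}

Since $F=\inf_r\Phi_r$~\cite{OpenAI,Pan26}, the sequence $\Phi_r$ drops
infinitely often. The proof does not use that formula. The scale
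$\alpha\beta^2$ is the right one: for XORSAT with $\alpha b^2<1/2$, the
second moment of $Z_N$ shows that $v=0$ is exact.

At zero temperature we use the ansatz of Ref.~\cite{MPR}, extended to $r$
steps. An \emph{integer trial} for $k$-SAT has $v\in\{+1,0,-1\}$ and
parameters $0<\mu_1<\dots<\mu_r<\infty$, which replace the $m_j$ in
Eq.~(\ref{nested}). Put $z={\bf 1}\{Jv=1\}$, $x=z_1\cdots z_{k-1}$ and
$n_\pm=\sum_{a\le\nu}x_a{\bf 1}\{J_a=\pm1\}$. The trial predicts the
energy
\begin{equation}
e(v)=-\cL\big(e^{-\min(n_+,n_-)}\big)
+(k-1)\alpha\,\cL\big(e^{-z_1\cdots z_k}\big).
\end{equation}
Let $e_{\rm gs}$ be the lower limit, as $N\to\infty$, of the expected
minimum number of violated clauses divided by $N$.

\begin{theorem}
\label{zero}
Consider $k$-SAT with $k\ge3$. For every $\mu_*<\infty$ there is
$\alpha_0(k,\mu_*)$ such that, for $\alpha\ge\alpha_0$, every integer
trial with finitely many steps and all $\mu_j\le\mu_*$ has
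$e(v)<e_{\rm gs}$.
\end{theorem}

From now on $D=\alpha\beta^2$ is large. The positive constants $c,C$
depend only on $k$ and $\beta_0$, and never on the trial or on $r$. Note
that $c\beta\le b\le\beta$ and $b\le1-c$.

\subsection{A bound for arbitrary messages}

The Ruelle cascade is a family of random weights $w_\gamma$ on the leaves
of an infinitely branching tree of depth $r$. Attach independent copies of
the level-$j$ variables to the vertices of depth $j$, and let $X_\gamma$
be the value of $X$ along the path to $\gamma$. The \emph{genealogy} $S$
of $n$ leaves records the depth of the last common ancestor of each pair.
We use three standard facts~\cite[Chs.~2 and 4]{PanBook}, valid when
$\log X$ has all exponential moments.

\begin{itemize}
\item[(R1)] $\E\log\sum_\gamma w_\gamma X_\gamma=\cL(X)$.
\item[(R2)] If $n$ leaves are drawn independently with probabilities
proportional to $w_\gamma X_\gamma$, the averaged law of their genealogy
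$S_n$ does not depend on $X$.
\item[(R3)] Given $S_n$, leaf $n+1$ descends from a given depth-$j$
vertex that has $n'\ge1$ descendants among the first $n$ leaves with
probability $(n'-m_j)/n$.
\end{itemize}

By (R3) every genealogy has positive probability, and two leaves have
their last common ancestor at depth $j$ with probability $m_{j+1}-m_j$.

Define a measure $\pi$ on genealogies, and the moments of a hierarchical
variable $y$, by
\begin{equation}
\int f\,d\pi=\sum_{n\ge1}\frac{b^n}{n}\,\E f(S_n),\qquad
[y]_S=\E\prod_{i=1}^n y_{\gamma_i},
\end{equation}
where $\gamma_1,\dots,\gamma_n$ are fixed leaves with genealogy $S$.
Expanding the logarithm in (R1) gives
\begin{equation}
\cL(1-by)=-\int[y]_S\,d\pi .
\label{expand}
\end{equation}
Moments of independent variables multiply. For a trial we write
$q_S=[z]_S$, so that $[x]_S=q_S^{k-1}$. In both models either $q_S\ge0$ or
$k$ is even.

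We shall need messages that are not products of $k-1$ factors. With
$p=k/(k-1)$, set
\begin{equation}
\Psi(x)=W(x)+U(x),\qquad U(x)=(k-1)\alpha\int\big|[x]_S\big|^p\,d\pi .
\end{equation}
If $x$ comes from a trial $v$, then $\Psi(x)=\Phi(v)$.

\begin{lemma}
\label{bound}
$F\le\Psi(x)$ for every real hierarchical variable with $b\sup|x|<1$.
\end{lemma}

\pf We follow the interpolation of Refs.~\cite{FL,PT}. For $s\in[0,1]$
take a Poisson number of clauses of mean $s\alpha N$. Take also a Poisson
number of mean $(1-s)k\alpha N$ of factors $\psi_a$, each attached to a
uniform site and each depending on the leaf $\gamma$. Let $Nf(s)$ be the
expected logarithm of the partition function, summed over configurations
and over $\gamma$ with weights $w_\gamma$. Then $f(0)=W(x)$ by (R1), and
$f(1)=N^{-1}\E\log Z_N+o(1)$. Differentiation gives
\[
f'(s)=\alpha\sum_{n\ge1}\frac{b^n}{n}\,
\E\big\langle k\,O_n[x]_S-O_n^k\big\rangle,\qquad
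O_n=\frac1N\sum_{i=1}^N\E_J\prod_{l=1}^n\varphi(J\sigma_i^l),
\]
where $\langle\cdot\rangle$ averages over $n$ replicas
$(\sigma^l,\gamma^l)$ with genealogy $S$. Since $O_n^k=|O_n|^k$, Young's
inequality bounds the bracket by $(k-1)|[x]_S|^p$. Hence $f'(s)\le U(x)$
by (R2). \epf

\subsection{Positivity of the site term}

Call $\chi=\prod_{a\le\nu}\chi(a)$ a \emph{character} if $\chi(a)$ is a
fixed bounded complex function of the data of message $a$, and reversing
$J_a$ turns it into its complex conjugate. Then $\E\chi(a)$ is real, so
\begin{equation}
\E\chi=e^{G}>0,\qquad G=k\alpha\,(\E\chi(a)-1).
\label{poisson}
\end{equation}
The exponent $G$ is an affine function of the law of a message. A
\emph{mixture} is an integral of characters, with uniformly bounded
factors, against a finite positive measure. Its \emph{mass} is its value
at $\nu=0$. Sums, products and averages $\E_j$, $j\ge1$, of mixtures are
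mixtures.

Let $A=\prod_aA(a)$, with $\log A(a)$ real and bounded, and let $B$ be
obtained from $A$ by reversing the $J_a$. Put $\Gamma=\sqrt{AB}$ and
$\ell=\frac12\log(A/B)$. Then $\Gamma$ and $e^{i\tau\ell}$ are characters.
By Bochner's theorem, any continuous positive definite function of $\ell$
is a mixture. Two families of such functions will be used. The identity
\begin{equation}
\log\cosh\ell=\int_{\mathbb R}(1-\cos\tau\ell)\,\lambda(d\tau),\qquad
\lambda(d\tau)=\frac{d\tau}{2\tau\sinh(\pi\tau/2)}\le\frac{d\tau}{\tau^2},
\label{levy}
\end{equation}
shows that $(\cosh\ell)^{-\theta}$ is positive definite for all
$\theta>0$. For $0<\theta<1$ the function
$g_\theta(\ell)=e^{\theta\ell}+e^{-\theta\ell}-(2\cosh\ell)^\theta$ decays
exponentially and satisfies
\begin{equation}
\theta^2g_\theta-g_\theta''
=\theta(1-\theta)(2\cosh\ell)^\theta\sech^2\ell .
\label{ode}
\end{equation}
Taking Fourier transforms, $g_\theta$ is positive definite too.

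Let $\cC$ be the class of real variables $Z=A+B-R$, with $A,B$ as above
and $R$ a mixture of mass at most $1$ whose characters obey
$|\chi(a)|\le\Gamma(a)$.

\begin{lemma}
\label{positive}
Let $Z\in\cC$. Then $\E_jZ\in\cC$ for $j\ge1$, and $Z^\theta\in\cC$ for
$0<\theta<1$, with $A$ replaced by $\E_jA$ and $A^\theta$ respectively.
For every $\theta>0$, $Z^{-\theta}$ is a mixture of characters with
$|\chi(a)|\le\Gamma(a)^{-\theta}$.
\end{lemma}

\pf The first claim follows from
$\E_j\Gamma(a)\le\sqrt{\E_jA(a)\,\E_jB(a)}$. We have
$A+B=2\Gamma\cosh\ell$ and $|R|\le\Gamma$, so the binomial series give
\begin{align*}
Z^{\theta}&=A^\theta+B^\theta-\Gamma^\theta\Big[g_\theta(\ell)
+\sum_{n\ge1}\Big|\binom{\theta}{n}\Big|\,(R/\Gamma)^n
(2\cosh\ell)^{\theta-n}\Big],\\
Z^{-\theta}&=\Gamma^{-\theta}\sum_{n\ge0}\Big|\binom{-\theta}{n}\Big|\,
(R/\Gamma)^n(2\cosh\ell)^{-\theta-n}.
\end{align*}
Every term of these series is a mixture, and the masses are summable. If
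$R$ has mass $M\le1$, the square bracket has mass $2-(2-M)^\theta\le1$.
\epf

The variable $X$ of Eq.~(\ref{site}) is in $\cC$, with $R=0$. By
induction,
\begin{equation}
X_j^{m_{j+1}}\in\cC\qquad(0\le j\le r).
\label{inC}
\end{equation}

Write $m=m_r$, $\psi_a(\sigma)=\kappa_ae^{\sigma u_a}$ and $h=\sum_au_a$.
Let $\E^*$ be the reweighted expectation, under which level $j$ has
conditional density $(X_j/X_{j-1})^{m_j}$. Its total density is
\begin{equation}
T=\Omega X^m,\qquad \Omega=\prod_{j=0}^{r-1}X_j^{m_j-m_{j+1}} .
\label{tilt}
\end{equation}
By Eq.~(\ref{inC}) and Lemma~\ref{positive}, $\Omega$ is a mixture of
characters $\chi'$ that involve only the levels below $r$. If $|x|\le1$,
the factors $A(a)$ in Eq.~(\ref{inC}) are at least $e^{-\beta m_{j+1}}$,
and therefore $|\chi'(a)|\le e^{\beta}$.

Induction in Eq.~(\ref{nested}) gives $\cL(XY)=\cL(X)+\cL^*(Y)$, where
$\cL^*$ uses the reweighted conditional laws. In particular the derivative
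of $\cL(Xe^{sY})$ at $s=0$ is $\E^*Y$. Under $\E^*$ the variable
$v^*=\tanh h$ is again a trial, since each level can be generated from one
uniform variable. It is the output of the cavity recursion. We write
$Q_S=[\varphi(Jv^*)]_S$.

Given two messages $x,x'$, let $x_t$ equal $x'$ with probability $t$ and
$x$ otherwise, the coin being tossed at level $0$.

\begin{lemma}
\label{concave}
The function $t\mapsto W(x_t)$ is smooth and concave, and
\[
\frac{d}{dt}W(x_t)=-k\alpha\int Q_S(t)\,\big([x']_S-[x]_S\big)\,d\pi,
\]
where $Q_S(t)$ is computed from $x_t$.
\end{lemma}

\pf An extra message $x'$ multiplies $X$ by $1-b\varphi(J\tanh h)x'$. By
Eq.~(\ref{expand}) it changes $\cL(X)$ by $-\int Q_S[x']_Sd\pi$.
Differentiating the Poisson law gives smoothness and the formula. For
$\theta>0$, $X_0^{-\theta}$ is a mixture, so $\E X_0^{-\theta}$ is convex
in $t$ by Eq.~(\ref{poisson}). Finally
$W=\lim_{\theta\downarrow0}(1-\E X_0^{-\theta})/\theta$. \epf

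\subsection{Exact trials}

A trial is \emph{exact} if $\Phi(v)=F$. By Lemma~\ref{bound} its message
then minimizes $\Psi$. It stays exact if we insert levels on which $v$
does not depend. Let $q_j=\E(\E_{j+1}\cdots\E_rz)^2$, and let
$\bar q=\E\varphi(J)^2$, which is $1/2$ for SAT and $1$ for XORSAT.

\begin{lemma}
\label{exact}
Let $v$ be exact, with message $x$.

\noindent{\rm(a)} $Q_S=q_S$ for every $S$, and $\frac{d}{dt}\Psi(x_t)=0$
at $t=0$ for every $x'$.

\noindent{\rm(b)} $m_{j+1}(\bar q-q_j)\le CD^{-1/2}$ for $0\le j\le r$. In
particular $\E z^2\ge1/4$ for large $D$, and
\begin{equation}
\E^*\sech^2h\le CD^{-1/2}.
\label{sech2}
\end{equation}
\end{lemma}

\pf (a) Apply Lemma~\ref{concave} with $x'$ the message of $v^*$, for
which $[x']_S=Q_S^{k-1}$. Concavity gives
\[
0\le\Phi(v^*)-\Phi(v)\le
-\alpha\int\big[Q_S^k-kQ_Sq_S^{k-1}+(k-1)q_S^k\big]d\pi .
\]
The integrand is nonnegative and vanishes only if $Q_S=q_S$. For the
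message $x$ of any trial, and any $x'$, we have
\begin{equation}
\frac{d}{dt}\Psi(x_t)\Big|_{t=0}
=k\alpha\int(q_S-Q_S)\big([x']_S-[x]_S\big)d\pi ,
\label{first}
\end{equation}
which proves the second claim.

(b) Concavity with $x'=0$ gives
$0\le W(0)\le W(x)+k\alpha\int q_S^kd\pi$. Hence
$F\ge-\alpha\int q_S^kd\pi$.

For an upper bound, let $\psi$ be the weight (\ref{weight}) of one clause
in a fixed configuration, and take $s=D^{-1/2}\le1$. Jensen's inequality,
the subadditivity of $y\mapsto y^s$ and Hoeffding's lemma give
\[
F\le s^{-1}\big(\log2+\alpha\log\E\psi^s\big)
\le\alpha\,\E\log\psi+C\sqrt D .
\]
Here $\E\log\psi=-\sum_n(b^n/n)(\E\varphi(J)^n)^k$, and
$q_S^k\le(\E\varphi(J)^n)^k$ for every genealogy of $n$ leaves. Comparing
the two bounds on $F$ and keeping only $n=2$, we get
\[
\frac{\alpha b^2}{2}\sum_{j=0}^r(m_{j+1}-m_j)(\bar q^k-q_j^k)\le C\sqrt D .
\]
The claim follows because $q_j$ increases with $j$. By (a),
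$\bar q-q_r=\varphi'(0)^2\,\E^*\sech^2h$, which gives Eq.~(\ref{sech2}).
\epf

\section{Evaluation of the stability conditions}
\label{Stability}

\subsection{Splitting the states}

\begin{proposition}
\label{lower}
For large $D$, every exact trial has $m^2D\ge c\log D$. In particular
$r\ge1$.
\end{proposition}

\pf We first prove a form of Gardner's condition,
\begin{equation}
\E^*\sech^4h\le C/D .
\label{gardner}
\end{equation}
Add a last level with parameter $1-\eps$, carrying a uniform sign $\xi$.
Take $x'=x(1+\eta\xi)$, where $\eta\in(0,1)$ is a constant with
$b(1+\eta)^2\le1-c$. By minimality and Lemma~\ref{exact}(a),
$W''+U''\ge0$, where primes denote derivatives along $x_t$ at $t=0$.

We have $[x']_S=\rho_S[x]_S$ with $1\le\rho_S\le(1+\eta)^n$. Moreover
$\rho_S=1$ unless two of the $n$ leaves coincide, which has probability at
most $n^2\eps$. Thus
\begin{equation}
U''=p\,\alpha\int\big|[x]_S\big|^p(\rho_S-1)^2d\pi\le CD\eps .
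\label{Upp}
\end{equation}

On the other hand, $W''$ is $(k\alpha)^2$ times the mixed difference of
$\cL$ when two extra messages are switched from $x$ to $x'$. Let
$\langle\cdot\rangle$ be the average over $\sigma$ in the field
$h+u_1+u_2$, and put $f_i=1-1/\psi_i$. Switching both messages multiplies
the partition function by
\[
Y=\big\langle(1+\eta\xi_1f_1)(1+\eta\xi_2f_2)\big\rangle,\qquad \E_\xi Y=1 .
\]
After the new level is integrated out, its logarithm has changed by
$-\eps\,\E_\xi Y\log Y+O(\eps^2)$. The mixed difference of
$\E_\xi Y\log Y$ is the mutual information $I$ of $\xi_1$ and $\xi_2$
under the law $Y/4$. By Pinsker's inequality,
\[
I\ge\tfrac12\eta^4\big(\langle f_1f_2\rangle
-\langle f_1\rangle\langle f_2\rangle\big)^2
\ge c\,\beta^4x_1^2x_2^2\sech^4h .
\]
This is averaged under the reweighted law that includes the two extra
messages. They change each $X_j$ by a factor in
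$[e^{-2\beta},e^{2\beta}]$, so the density (\ref{tilt}) is multiplied by
at least $e^{-4\beta}$. Since $\E x^2\ge c$, we obtain
$W''\le-c\,\eps D^2\,\E^*\sech^4h+O(\eps^2)$. Letting $\eps\to0$ proves
Eq.~(\ref{gardner}).

Without the reweighting, small fields are far more likely. Indeed
$\E e^{ish}=e^{-k\alpha\E(1-\cos su)}\ge e^{-CDs^2}$, and the Fourier
transform of $\sech^4$ is positive and continuous. So
$\E\sech^4h\ge cD^{-1/2}$. H\"older's inequality gives
\[
cD^{-1/2}\le\big(\E^*\sech^4h\big)^{3/4}\big(\E T^{-3}\big)^{1/4},
\qquad\text{hence}\qquad \E T^{-3}\ge cD .
\]
If $r=0$ then $T=1$, which is impossible for large $D$.

It remains to bound $\E T^{-3}$ from above. Condition on $\nu$. By
Eq.~(\ref{tilt}), $T^{-3}$ is a weighted geometric mean of the variables
$(X_j/X)^{3m}$. Monotonicity of power means gives
$X_j^{6m}\le\E_{j+1}\cdots\E_rX^{6m}$. Therefore
\[
\E[T^{-3}\,|\,\nu]\le
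\big(\E[X^{6m}\,|\,\nu]\;\E[X^{-6m}\,|\,\nu]\big)^{1/2}
\le e^{Cm^2\beta^2\nu}.
\]
The last step is the bounded differences inequality, as replacing one
message changes $\log X$ by at most $2\beta$. Averaging over $\nu$ gives
$cD\le e^{Cm^2D}$. \epf

\subsection{Splitting the last level}

Let $\delta=\E\Var_r(z)$, where $\Var_r$ is the variance over $\omega_r$.
If $\delta=0$ the last level can be deleted.

\begin{proposition}
\label{upper}
For large $D$, every exact trial with $r\ge1$ and $\delta>0$ has
$m^2D\le C$.
\end{proposition}

\pf Put $L=m^2D$, and assume $L\ge1$. Replace the last level by two
levels, with parameters $m-\eps$ and $m$. The \emph{late} message $x^0$
reads its last variable at level $m$. The \emph{early} message $x^1$ is
the same function, but reads it at level $m-\eps$. Let $x_t$ be early with
probability $t$, and set $f_\eps(t)=\Psi(x_t)-F\ge0$. We write
$q^0_S,q^1_S$ for the moments of the late and early versions of $z$.

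Call $S$ \emph{split} if some pair of leaves has its last common ancestor
at the level with parameter $m-\eps$. This has probability at most
$n^2\eps$. If $S$ is not split, then $q^0_S=q^1_S$.

\medskip\noindent{\it Step 1: both ends are stationary.}
We have $f_\eps(0)=f_\eps'(0)=0$ by Lemma~\ref{exact}(a). At $t=1$ we have
the original trial with $m$ replaced by $m-\eps$. As a function of its
last parameter, $\Phi$ is smooth and has an interior minimum at $m$. So
$f_\eps(1)=o(\eps)$. Equation~(\ref{first}) gives
\[
f'_\eps(1)=k\alpha\int(q^1_S-Q^{1}_S)\big([x^1]_S-[x^0]_S\big)d\pi ,
\]
where $Q_S^1$ is the output of the early trial. Only split genealogies
contribute. For each $n$ there are finitely many, and for each of them
$Q_S^1\to q^1_S$ as $\eps\to0$, by Lemma~\ref{exact}(a) and the continuity
of the reweighting in $m$. Dominated convergence in $n$ gives
$f_\eps'(1)=o(\eps)$.

Define two linear functionals on $C^1[0,1]$,
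\[
\Delta[f]=\tfrac12f(0)+\tfrac12f(1)-f(\tfrac12),\qquad
\Lambda[f]=\tfrac18\big(f'(1)-f'(0)\big)-\Delta[f].
\]
The first vanishes on affine functions and the second on cubics. We have
shown that
\begin{equation}
\Delta[f_\eps]\le o(\eps),\qquad \Lambda[f_\eps]\ge-o(\eps).
\label{ends}
\end{equation}

\medskip\noindent{\it Step 2: what the site term must satisfy.}
Let $Z$ be the average of $X^m$ over the last variables of the late
messages. At level $r-1$, the quantity $\log X_{r-1}$ is replaced by
$(m-\eps)^{-1}\log\E_rZ^{1-\eps/m}$. Differentiating in $\eps$ gives
\begin{equation}
W(x_t)=\text{const}-\frac{\eps}{m^2}\,V(t)+O(\eps^2),\qquad
V(t)=\E\big[\Omega\,Z\log Z\big].
\label{Vdef}
\end{equation}
Here $\Omega$ belongs to the original trial, and the constant does not
depend on $t$. The expansion holds in $C^1[0,1]$. Indeed, given $\nu$,
averaging over the coins produces a polynomial in $t$ whose derivative is
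at most $2\nu$ times the supremum of the averaged quantity, and $\nu$ has
all exponential moments. The same remark lets us apply $\Delta$ and
$\Lambda$ under the integrals below.

We turn to the clause term. Each $|[x_t]_S|^p$ is convex in $t$. The split
genealogy with two leaves has weight $b^2\eps/2$, and for it
\[
[x^1]_S-[x^0]_S=(\E z^2)^{k-1}-(\E z^2-\delta)^{k-1}\ge c\,\delta .
\]
As $|y|^p$ is strongly convex on $[-1,1]$, we get
$\Delta[U(x_t)]\ge cD\eps\delta^2$. In Appendix~\ref{AppClause} we show
that
\begin{equation}
\Lambda[U(x_t)]\le CD\eps\,\delta^4 .
\label{quartic}
\end{equation}
Combining these with Eqs.~(\ref{ends}) and (\ref{Vdef}), and letting
$\eps\to0$, we find
\begin{equation}
\Delta[V]\ge cL\delta^2,\qquad \Lambda[V]\le CL\delta^4 .
\label{need}
\end{equation}
So $V$ has to be nearly cubic, relative to its curvature. The remaining
steps show that it cannot be when $L$ is large.

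\medskip\noindent{\it Step 3: $V$ is a superposition of exponentials.}
Write $g_m(h)=\int e^{ish}\gamma(ds)$ with $\gamma\ge0$. Then $Z=A+B-R$
with $R=\int\chi_s\,\gamma(ds)$. For an early message
\[
A(a)=\kappa_a^me^{mu_a},\qquad B(a)=\kappa_a^me^{-mu_a},\qquad
\chi_s(a)=\kappa_a^me^{isu_a},
\]
and for a late one each of these is averaged over the last variable. Since
$\max(A,B)\le Z\le A+B$, we have $0\le R\le\min(A,B)$. Expanding in
$R/(A+B)$ gives
\begin{align}
Z\log Z&=\big[A\log A+B\log B-R-R\log(2\Gamma)\big]+K-R\log\cosh\ell,
\label{ZlogZ}\\
K&=\Gamma\,g(\ell)+\sum_{n\ge2}\frac{R^n}{n(n-1)(A+B)^{n-1}},\nonumber
\end{align}
where $g(\ell)=2\cosh\ell\,\log(2\cosh\ell)-2\ell\sinh\ell$.

The square bracket contributes an affine function of $t$ to $V$. To see
this, write each logarithm as a sum over messages. In the term of message
$a$, average over the last variables of all the other messages. The result
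depends on the coin of $a$ alone. Likewise $\E[\Omega R]$ does not depend
on $t$.

The function $g=\lim_{\theta\uparrow1}g_\theta/(1-\theta)$ is positive
definite, so $K$ is a mixture. Also $\Gamma g(\ell)/(A+B)$ is the entropy
of a spin with weights $A$ and $B$, which is at most $\log2$. Hence
$0\le K\le4Z$. Further, $0\le R\log\cosh\ell\le Ze^{-2|\ell|}|\ell|\le Z$.
Since $\E[\Omega Z]=\E T=1$, we get $\Delta[V]\le5$, and
Eq.~(\ref{need}) yields
\begin{equation}
\delta^2\le C/L .
\label{smallgap}
\end{equation}

By Eq.~(\ref{levy}), $V$ equals, up to an affine function,
\[
\E[\Omega K]+\int\big(\E[\Omega Re^{i\tau\ell}]-\E[\Omega R]\big)
\lambda(d\tau).
\]
Both $\Omega K$ and $\Omega Re^{i\tau\ell}$ are mixtures. By
Eq.~(\ref{poisson}), each of their characters has expectation $e^{G(t)}$,
with $G$ real and affine. Let $G'$ be its slope. Let $\varrho$ be the
positive measure on all these characters obtained by including the factors
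$\lambda(d\tau)$ and $e^{G(1/2)}$. With $y=G'/2$,
\[
\Delta[V]=\int\sum_{n\ge1}\frac{y^{2n}}{(2n)!}\,d\varrho,\qquad
\Lambda[V]=\int\sum_{n\ge2}\frac{(n-1)\,y^{2n}}{(2n)!}\,d\varrho .
\]
Consequently
\begin{equation}
\Delta[V]\le\Lambda[V]+\frac18\int G'^2d\varrho,\qquad
\int G'^4d\varrho\le384\,\Lambda[V].
\label{moments}
\end{equation}

\medskip\noindent{\it Step 4: the fourth moment controls the second.}
Fix $\tau_0\in(0,1]$. Call \emph{slow} the characters of
$\Omega Re^{i\tau\ell}$ with $|\tau|\le\tau_0$. The other characters have
total $\varrho$-measure at most
$4+\lambda(|\tau|>\tau_0)\le C/\tau_0$. By the Cauchy--Schwarz inequality
they contribute at most $C(\Lambda[V]/\tau_0)^{1/2}$ to
$\int G'^2d\varrho$. In Appendix~\ref{AppSlow} we show that
\begin{equation}
\int_{\rm slow}G'^2d\varrho\le C\tau_0L^{3/2}\delta^2 .
\label{slow}
\end{equation}
Insert these bounds and Eq.~(\ref{need}) in Eq.~(\ref{moments}), and
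divide by $L\delta^2>0$:
\[
c\le C\big(\delta^2+(\tau_0L)^{-1/2}+\tau_0L^{1/2}\big).
\]
With $\tau_0=L^{-2/3}$ and Eq.~(\ref{smallgap}), the right-hand side is at
most $CL^{-1/6}$. Hence $L\le C$. \epf

\subsection{Proof of Theorem~\ref{main}}

Suppose that an exact trial exists, and take one with the fewest levels.
Proposition~\ref{lower} gives $r\ge1$ and $m^2D\ge c\log D$. Minimality
gives $\delta>0$, so $m^2D\le C$ by Proposition~\ref{upper}. For large $D$
this is a contradiction.

It remains to see that $\Phi_r$ is attained. The functional depends on $v$
only through its nested conditional laws. These form a point of the
compact space obtained from $[-1,1]$ by passing $r+1$ times to probability
measures, and every point of this space comes from some $v$. Allow
$0\le m_1\le\dots\le m_r\le1$, with a geometric mean in
Eq.~(\ref{nested}) when $m_j=0$. For fixed $\nu$, $X$ is bounded above and
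away from zero, so by induction each $X_j$ is jointly continuous in the
laws and the parameters. The same holds for the clause term. By dominated
convergence in $\nu$, $\Phi$ is continuous, and its infimum is attained in
the enlarged set.

A degenerate choice of parameters is a trial with fewer levels. Levels
with equal parameters merge, and a level with parameter $0$ merges with
level $0$. A last level with parameter $1$ can be averaged out, because
the weights are affine in each copy of $v$. So $\Phi_r=F$ would produce an
exact trial. With Lemma~\ref{bound}, this gives $\Phi_r>F$. \epf

\section{On the zero-temperature solutions}
\label{ZeroT}

We now prove Theorem~\ref{zero}. Constants depend on $k$ and $\mu_*$, and
all messages take values in $\{0,1\}$.

\medskip\noindent{\it The variational problem.}
Choose any $\beta>\mu_r$ as a unit and set $m_j=\mu_j/\beta$. Replace the
sum over $\sigma$ in Eq.~(\ref{site}) by a maximum, so that
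$X=e^{-\beta\min(n_+,n_-)}$ and $h=\beta(n_--n_+)/2$. Replace $F$ by
$-\beta e_{\rm gs}$. Then $\Phi(v)=-\beta e(v)$.

At fixed $\mu_j$, neither $W/\beta$ nor $U/\beta$ depends on $\beta$. For
$W$ this is clear. For $U$, Eq.~(\ref{expand}) gives
\begin{equation}
\beta^{-1}\!\int[x]_S^{\,n}\,d\pi
=-\beta^{-1}\cL\big(e^{-\beta x_1\cdots x_n}\big)\qquad(n\ge0).
\label{unit}
\end{equation}
This is independent of $\beta$, and $[x]_S^p$ is a uniform limit of
polynomials in $[x]_S$. Since the sum and the maximum differ by a factor
of at most $2$, letting $\beta\to\infty$ in Lemma~\ref{bound} proves its
zero-temperature version. In particular $e(v)\le e_{\rm gs}$. We now fix
$\beta=\mu_*+1$.

We still have $X\in\cC$, because $\max(A,B)=A+B-\Gamma e^{-|\ell|}$ and
$e^{-|\ell|}$ is positive definite. An extra message multiplies $X$ by
$1-b\,{\bf 1}\{Jh>0\}\,x$, so the output is the integer trial
$v^*={\rm sign}\,h$. The upper bound on $F$ used in Lemma~\ref{exact}
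remains valid, since $-\beta e_{\rm gs}$ is at most the value of $F$ at
inverse temperature $\beta$. Thus Lemmas~\ref{concave} and~\ref{exact}
hold with the same proofs, with ${\bf 1}\{h=0\}$ in place of $\sech^2h$.

\medskip\noindent{\it The upper bound on $m$.}
In Proposition~\ref{upper}, $g_m(h)$ becomes $e^{-m|h|}$. On the lattice
$\frac\beta2\mathbb Z$ this is the Fourier transform of a Poisson kernel
$\gamma$ on $|s|\le2\pi/\beta$, and $(m^2+s^2)\gamma(ds)\le Cm\,ds$. The
only other property of $g_m$ that is used is Eq.~(\ref{ode}), in
Eq.~(\ref{sumrule}) below. The integrand there is positive, so we may
replace $(m^2+s^2)\gamma(ds)$ by $Cm\,ds$. Integration over $s$ then gives
the bound $Cm\,\Prob^*(h=0)\le CmD^{-1/2}$. So Proposition~\ref{upper}
holds unchanged.

\medskip\noindent{\it The lower bound on $m$.}
We need the analogue of Eq.~(\ref{gardner}),
\begin{equation}
\Prob^*(h=0)\le C/\alpha .
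\label{gardner0}
\end{equation}
We obtain it from rare changes of the messages, in the manner of
Refs.~\cite{MPR,BSZ}. Divide all functionals by $\beta$, so that $\beta$
may temporarily be taken as large as needed. Add a last level with
parameter $y>\mu_r$. Let $x'=x\xi$, where $\xi\in\{0,1\}$ belongs to the
new level and vanishes with a small probability $\eta$. As before,
$W''+U''\ge0$. By Eq.~(\ref{unit}),
$\beta^{-1}\int[\xi]_S^nd\pi=-y^{-1}\log\big(1-(1-e^{-y})(1-\eta)^n\big)$.
The identity in Eq.~(\ref{Upp}), with $\rho_S=[\xi]_S$, therefore gives
\[
U''\le p\,\alpha\,\eta^2\,e^{y}(e^y-1)/y+O(\eta^3).
\]

Take a spin with two extra messages. Let $\iota_1,\iota_2,\iota_{12}$ be
the decrease of $\min(n_+,n_-)$ when the first, the second, or both are
removed. Expanding the new level in $\eta$ gives
\[
W''=(k\alpha)^2\eta^2\Big\{y^{-1}\E^{**}\big[e^{y\iota_{12}}
-e^{y(\iota_1+\iota_2)}\big]+O(e^{2y}/y^2)\Big\}+O(\eta^3).
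\]
Here $\E^{**}$ is the reweighted law that includes the two messages. The
second term in braces is the Hessian of the original $\cL$ applied to the
functions $(e^{y\iota_i}-1)/y$, so its implied constant does not depend on
$y$.

Note that $\iota_i\le1$, and that $\iota_{12}=2$ forces
$\iota_1=\iota_2=1$. Letting $\eta\to0$ and then $y\to\infty$, we find
\[
(k\alpha)^2\,\Prob^{**}(\iota_1=\iota_2=\iota_{12}=1)\le p\,\alpha .
\]
The event occurs when $x_1=x_2=1$, $J_1\ne J_2$ and the other messages
have $h=0$. As in Proposition~\ref{lower}, its probability is therefore at
least $c\,\Prob^*(h=0)$. This proves Eq.~(\ref{gardner0}).

Fourier inversion on the lattice gives $\Prob(h=0)\ge cD^{-1/2}$. The rest
of the proof of Proposition~\ref{lower} applies with ${\bf 1}\{h=0\}$ in
place of $\sech^4h$. An exact integer trial with $\mu_r\le\mu_*$, chosen
with the fewest levels, would thus satisfy $c\log D\le m^2D\le C$. This is
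impossible for large $\alpha$, and Theorem~\ref{zero} follows. \epf

\section{Conclusion}
\label{Conclusion}

At every fixed positive temperature, highly constrained $k$-SAT and even
$k$-XORSAT need infinitely many steps of replica symmetry breaking. This
establishes, in that regime, the scenario put forward in Ref.~\cite{MPR}.
The type-II condition studied there supplies one half of the proof. It
pushes the last Parisi parameter above the scale $D^{-1/2}$, and above
that scale a last step cannot be stable.

Several questions remain. We have shown that no finite depth is exact, but
not that the overlap distribution has a continuous part. The restriction
to even $k$ in XORSAT comes from the convexity of $q^k$, used in
Lemmas~\ref{bound} and~\ref{exact}. Our constants deteriorate as
$\beta_0$ or $\mu_*$ grows, because genealogies with many leaves then
carry a large weight in Eq.~(\ref{quartic}). For this reason the ground
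state at fixed $\alpha$, with unrestricted Parisi parameters or
non-integer fields, is not covered. Nor do we show that the infinite
hierarchy begins exactly at the Gardner point.

\appendix

\section{The clause term}
\label{AppClause}

We prove Eq.~(\ref{quartic}). Let $f(t)=|(1-t)y_0+ty_1|^p$ and
$y=\max(|y_0|,|y_1|)>0$. Then
\[
|\Lambda[f]|\le C\,y^{p-4}|y_1-y_0|^4 .
\]
If $|y_1-y_0|\le y/2$ this follows from Taylor's formula, because
$\Lambda$ vanishes on cubics. Otherwise it follows from
$|\Lambda[f]|\le Cy^p$. Take $y_i=(q^i_S)^{k-1}$ and
$\hat q_S=\max(|q^0_S|,|q^1_S|)$. Since
$|y_1-y_0|\le(k-1)\hat q_S^{\,k-2}|q^1_S-q^0_S|$, we get
\begin{equation}
\Lambda\big[\,|[x_t]_S|^p\big]\le C\,\hat q_S^{\,k-4}\,|q^1_S-q^0_S|^4 .
\label{oneS}
\end{equation}

For $|z|\le1$, Taylor's formula gives
$|\E_rz^l-(\E_rz)^l|\le\binom l2\Var_r(z)$. Apply this to each group of
leaves that read the same copy of the last variable. If $S$ has $n$
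leaves, both $q^0_S$ and $q^1_S$ are then within $n^2\delta/2$ of
$[\E_rz]_S$. Thus $|q^1_S-q^0_S|\le n^2\delta$, and
\begin{equation}
\Lambda[U(x_t)]\le C\alpha\delta^4\sum_{n\ge2}n^7b^n\,
\E\big[{\bf 1}\{S_n\text{ split}\}\,\hat q_{S_n}^{\,k-4}\big].
\label{sumS}
\end{equation}

\subsection{The case $k\ge4$}

The expectation in Eq.~(\ref{sumS}) is at most $n^2\eps$, and
$\sum_{n\ge2}n^9b^n\le C\beta^2$. This gives Eq.~(\ref{quartic}).

\subsection{3-SAT}

Now $z\ge0$, and we need a lower bound on $q^1_S$. Put
$\theta=(1-e^{-\beta_0})^{1/3}$, and fix $m_*\in(0,1)$ with
$(1+3m_*)\theta\le1$. Let $j\le r$ be the last index with $m_j\le m_*$,
and put $\bar z=\E_{j+1}\cdots\E_rz$. Since $m_{j+1}>m_*$,
Lemma~\ref{exact}(b) gives $\E\bar z^2\ge\frac12-CD^{-1/2}$, while
$\E\bar z\le\frac12$. Hence, for large $D$,
\[
\Prob(\bar z\ge\theta)\ge
\E\bar z-\frac{\E\,\bar z(1-\bar z)}{1-\theta}\ge\frac14 .
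\]

For any hierarchical variable $y\ge0$ and any genealogy with $n$ leaves,
Jensen's inequality applied level by level gives $[y]_S\ge(\E y)^n$. Use
this first for $z$, conditionally on the levels up to $j$, and then for
${\bf 1}\{\bar z\ge\theta\}$. We obtain
\[
q^1_S\ge\theta^n4^{-H},
\]
where $H$ is the number of distinct depth-$j$ ancestors of the leaves in
the early trial.

By (R3), each new leaf increases $H$ with conditional probability at most
$m_*$. By exchangeability we may place a splitting pair first, at the cost
of a factor $n^2$. Therefore
\[
\E\big[{\bf 1}\{S_n\text{ split}\}\,4^H\big]\le16\,n^2\eps\,(1+3m_*)^n .
\]
Since $b(1+3m_*)/\theta\le b/\theta^2\le\theta<1$, the sum in
Eq.~(\ref{sumS}) is again at most $C\beta^2\eps$.

\section{The slow characters}
\label{AppSlow}

We prove Eq.~(\ref{slow}). A slow character has the form
$\chi'\chi_se^{i\tau\ell}$, where $\chi'$ is a character of $\Omega$ and
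$|\tau|\le\tau_0\le1$. For one message, let $\E'$ be the average over
$\omega_r$ with weight proportional to $\kappa^m$. Put
\[
\bar u=\E'u,\qquad \varsigma^2=\E'(u-\bar u)^2,\qquad
\bar\ell=\tfrac12\log\frac{\E'e^{mu}}{\E'e^{-mu}},\qquad w=mu-\bar\ell .
\]
An early message contributes $mu$ to $\ell$, and a late one contributes
$\bar\ell$. So
\[
G'=k\alpha\,\E\Big[\chi'(a)\,e^{i\tau\bar\ell}\,(\E_r\kappa^m)\;
\E'\big[e^{isu}(e^{i\tau w}-1)\big]\Big].
\]
As $|u|\le\beta_0$, we have
$0\le\log\E'e^{\pm m(u-\bar u)}\le Cm^2\varsigma^2$. Hence
$|\E'w|\le Cm^2\varsigma^2$ and $\E'w^2\le Cm^2\varsigma^2$. It follows
that
\begin{align*}
\big|\E'\big[e^{isu}(e^{i\tau w}-1)\big]\big|
&\le\E'\big|(e^{is(u-\bar u)}-1)(e^{i\tau w}-1)\big|
+\big|\E'(e^{i\tau w}-1)\big|\\
&\le C|\tau|\,m\,(|s|+m)\,\varsigma^2 .
\end{align*}
Given its sign $J_a$, the field $u$ is a $C\beta$-Lipschitz function of
$x$. Also $c\le\kappa^m\le C$ and $\E\Var_r(x)\le(k-1)\delta$. So
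$\E\varsigma^2\le C\beta^2\delta$. With $|\chi'(a)|\le e^\beta$, this gives
\begin{equation}
G'^2\le C\tau^2m^2D^2\delta^2\,(m^2+s^2).
\label{slope}
\end{equation}

This bound does not depend on $\chi'$, so we can integrate over $\chi'$
and recover $\Omega$. By Eq.~(\ref{ode}),
$\int(m^2+s^2)\chi_s\,\gamma(ds)$ is the average of $m(1-m)X^m\sech^2h$
over the last variables of the late messages. Using Eqs.~(\ref{tilt}) and
(\ref{sech2}), we get, for every $\tau$,
\begin{equation}
\int(m^2+s^2)\,\E\big[\Omega\chi_se^{i\tau\ell}\big]\,\gamma(ds)
\le m\,\E^*\sech^2h\le CmD^{-1/2}.
\label{sumrule}
\end{equation}
Finally $\int_{|\tau|\le\tau_0}\tau^2\lambda(d\tau)\le2\tau_0$. Together
with Eqs.~(\ref{slope}) and (\ref{sumrule}), this bounds the integral in
Eq.~(\ref{slow}) by $C\tau_0m^3D^{3/2}\delta^2=C\tau_0L^{3/2}\delta^2$.

\end{document}
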